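\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the convergence rate of noisy\\ Bayesian optimization with expected improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected improvement (EI) is a standard rule for choosing samples in Bayesian optimization. Wang, Wang, Chiang and Petra gave rates at which its best noisy observation descends to the minimum of an objective drawn from a Gaussian process prior. We revisit their analysis in three ways. First, we reprove the noisy rates by counting two kinds of steps. The proof takes about a page and needs no confidence intervals, information gain or case analysis of EI. It yields the faster rate $\Ord(1/t)$, with a constant that is polynomial in the problem parameters in each dimension. Second, we obtain the noiseless rate from the same elementary lemma. Third, we show that the finite-time inequality from which the rates were originally derived holds with its stated constants at every fixed point, but can fail at the random minimizer.
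\end{abstract}

\section{Introduction}
Bayesian optimization (BO) searches for the minimum of an expensive function using only its values, possibly corrupted by noise. The problem is
\begin{equation}
 \underset{\x\in C}{\text{minimize}}\quad f(\x),
\end{equation}
with $C\subset\mathbb{R}^d$ compact. One models $f$ by a Gaussian process (GP) and uses the posterior to decide where to sample. Sampling where the expected improvement (EI) over the best observation is largest~\cite{jones} gives the algorithm called GP-EI. Its error after $t$ samples is measured here by $r_t=y_t^+-f^*$, where $y_t^+$ is the smallest observation and $f^*=\min_C f$.

For exact observations of a function in the reproducing kernel Hilbert space (RKHS) of the kernel, rates for $r_t$ go back to Bull~\cite{bull}. Vazquez and Petit have since reached $\Ord(t^{-\nu/d})$ for Mat\'ern kernels of smoothness $\nu$ (we rely on the account in~\cite{liu}). For exact observations of a GP sample path, consistency was proved in~\cite{bect}, and bounds suited to large domains were proved in~\cite{wuthrich}.

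In~\cite{wwcp}, Wang, Wang, Chiang and Petra treated a GP sample path observed with Gaussian noise. Their main theorem~\cite[Theorem~4.9]{wwcp} states that, with probability greater than $1-\delta$, the error $r_t$ is bounded above by
\begin{equation}\label{eq:rates}
 \Ord\big(t^{-\frac12}\log^{\frac{d+1}{2}}t\big)
 \qquad\text{and}\qquad
 \Ord\big(t^{-\frac{\nu}{2\nu+d}}\log^{\frac{\nu}{2\nu+d}}t\big)
\end{equation}
for squared exponential (SE) and Mat\'ern kernels, respectively. The proof combines estimates of the maximum information gain with a finite-time inequality~\cite[Theorem~4.6]{wwcp}, which rests on a case analysis of EI nested four levels deep. In~\cite{wwnp}, that analysis was adapted to cumulative regret. In~\cite{takeno}, the authors pointed out that noise alone can send $r_t$ to $-\infty$. Their observation already implies~\eqref{eq:rates}, as we record in Lemma~\ref{lem:noise}, but with a constant that is exponential in the inverse noise variance. We know of no other proof of~\eqref{eq:rates}.

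This paper makes three contributions. First, we give a short proof of~\eqref{eq:rates} with polynomial constants (Theorems~\ref{thm:main} and~\ref{thm:rate}). Let $\sigma$ be the standard deviation of the noise. Few samples can have a posterior mean below $y_t^++\sigma$, since each lowers $y_t^+$ by a fixed amount on average. Few samples can have a large posterior variance, since nearby observations can be averaged. At all other steps even the largest EI is tiny, so $f$ is unlikely to lie below $y_t^+$ anywhere.

Second, we prove the rate $\Ord(t^{-1/d})$ with a constant that stays bounded as $\sigma\to0$. This contains the noiseless rate of~\cite[Theorem~4.7]{wwcp}. Third, we examine the finite-time inequality, which our proof of the rates does not use. It is false as printed, because the minimizer depends on $f$. We prove it, with the original constants, when the minimizer is replaced by any fixed point, and we prove its RKHS counterpart.

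Several ingredients are borrowed. Summing the decrements of $y_t^+$ is Bull's idea~\cite{bull}, also used in~\cite{wwcp}; versions in expectation appear in~\cite{bect,wuthrich}. Handling the minimizer through a grid follows~\cite{srinivas}. The Gaussian decay of EI is exploited in~\cite{wdf,nguyen}, and bounds on the variance by the number of nearby samples appear in~\cite{shekhar,lederer}.

Section~\ref{se:bo} fixes the setting, and Section~\ref{se:prelim} contains two lemmas. Section~\ref{se:conv} proves the rates and the error bounds. Section~\ref{se:example} gives the counterexample, and Section~\ref{se:concl} concludes.

\section{Bayesian optimization and expected improvement}\label{se:bo}
\subsection{Gaussian process}
Let $f\sim GP(0,k)$ with $k(\x,\x)=1$. We observe $y_i=f(\x_i)+\epsilon_i$, where the $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$. The noiseless case is $\sigma=0$. Let $\F_s$ be generated by the first $s$ samples and observations. When each $\x_{s+1}$ is $\F_s$-measurable, the law of $f$ given $\F_s$ is Gaussian (see, e.g.,~\cite{bect}), with mean and variance
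\begin{equation}\label{eq:post}
\begin{aligned}
 \mu_s(\x)&=\bm k_s(\x)^T(\bm K_s+\sigma^2\bm I)^{-1}\bm y_{1:s},\\
 \sigma_s^2(\x)&=1-\bm k_s(\x)^T(\bm K_s+\sigma^2\bm I)^{-1}\bm k_s(\x).
\end{aligned}
\end{equation}
Here $\bm k_s(\x)=[k(\x_i,\x)]_{i\le s}$ and $\bm K_s=[k(\x_i,\x_l)]_{i,l\le s}$, and a pseudoinverse is used if needed.

\subsection{Expected improvement}
Write $(u)_+=\max\{u,0\}$, $y_s^+=\min_{i\le s}y_i$, and
\[
 I_s(\x)=(y_s^+-f(\x))_+,\qquad EI_s(\x)=\E[I_s(\x)\mid\F_s].
\]
GP-EI starts from $T_0\ge1$ fixed points. For $s\ge T_0$, it takes $\x_{s+1}$ to be an $\F_s$-measurable maximizer of $EI_s$ over $C$. We describe such a step by
\[
 a_s=y_s^+-\mu_s(\x_{s+1}),\qquad b_s=\sigma_s(\x_{s+1}),\qquad
 m_s=EI_s(\x_{s+1}),\qquad \Delta_s=y_s^+-y_{s+1}^+.
\]
With $\phi$ and $\Phi$ the standard normal density and distribution function, the closed form of EI gives
\begin{equation}\label{eq:ei}
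 m_s=a_s\Phi(a_s/b_s)+b_s\phi(a_s/b_s)\le (a_s)_++b_s\phi(a_s/b_s).
\end{equation}
If $b_s=0$, then $m_s=(a_s)_+$ and the last term is read as $0$. Both $r_s$ and $I_s(\x)$ are nonincreasing in $s$.

\subsection{Additional background}
The hypotheses are those of~\cite{wwcp}. They are in force everywhere except in Theorem~\ref{thm:rkhs}.
\begin{assumption}\label{as:gp}
The set $C\subseteq[0,\ell]^d$ is compact, and $f\sim GP(0,k)$ is almost surely Lipschitz on $C$.
\end{assumption}
Let $L$ be the least Lipschitz constant of $f$ on $C$, and let $M=\max_C|f|$. Both are random. Fernique's theorem~\cite{fernique} says that if a countable centered Gaussian family is almost surely bounded, then the supremum of its absolute values has finite moments of all orders. Applying it to the values and the difference quotients of $f$ on a countable dense set shows that
\[
 \bar M=\E M\qquad\text{and}\qquad \Lambda=\ell\sqrt d\,(\E L^2)^{1/2}
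\]
are finite. For an integer $j\ge1$, partition $[0,\ell]^d$ into $j^d$ cubes of side $\ell/j$, and call their nonempty intersections with $C$ \emph{cells}. Within a cell, $f$ varies by at most $L\ell\sqrt d/j$, a random variable with root mean square $\Lambda/j$.

\section{Preliminary results}\label{se:prelim}
The first lemma converts a small maximal EI into a small error.
\begin{lemma}\label{lem:grid}
For $s\ge T_0$, $A\in\F_s$ and every integer $j\ge1$,
\[
 \E[(r_s)_+\one_A]\le j^d\,\E[m_s\one_A]+\Lambda/j.
\]
\end{lemma}
\begin{proof}
Let $S$ consist of one fixed point from each cell. One of these points shares a cell with a minimizer, so
\[
 (r_s)_+\le\sum_{\x\in S}I_s(\x)+L\ell\sqrt d/j.
\]
For each $\x\in S$ we have $\E[I_s(\x)\one_A]=\E[EI_s(\x)\one_A]\le\E[m_s\one_A]$.
\end{proof}

The second lemma shows that most samples have a small posterior variance. For $\sigma>0$, put
\[
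 \Gamma_t=\E\sum_{s=T_0}^{t-1}\min\{1,b_s^2/\sigma^2\}.
\]
\begin{lemma}\label{lem:var}
For $t>T_0$, we have $\Gamma_t\le\big(\Lambda^2/\sigma^2+2^d(2+\log t)\big)\,t^{d/(d+2)}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:post}, the sum depends only on the sample locations, so it is enough to bound it for deterministic locations. Then $b_s^2$ is the least mean squared error in predicting $f(\x_{s+1})$ from $y_1,\dots,y_s$. If the cell of $\x_{s+1}$ already holds $i\ge1$ samples, predicting by the average of their observations gives $b_s^2\le\Lambda^2/j^2+\sigma^2/i$. In each cell every value of $i$ occurs at most once, and the term with $i=0$ is at most $1$. The sum is therefore at most $t\Lambda^2/(\sigma j)^2+j^d(2+\log t)$. Take $j=\lceil t^{1/(d+2)}\rceil$.
\end{proof}

\section{Convergence analysis for GP-EI}\label{se:conv}
We first bound the probability that $r_t$ is still positive, and then deduce the rates. The proof of the main theorem ends with Theorem~\ref{thm:rate}. The results after it concern the other statements of~\cite{wwcp}.

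\subsection{Convergence in the noisy case}
As a baseline, we make the observation of~\cite{takeno} precise.
\begin{lemma}\label{lem:noise}
If $\sigma>0$, then every sampling rule satisfies $\Pbb\{r_t>0\}\le\E[\Phi(2M/\sigma)^t]\to0$.
\end{lemma}
\begin{proof}
If $\epsilon_i\le-2M$ for some $i\le t$, then $y_t^+\le-M\le f^*$. Condition on $f$ and use dominated convergence.
\end{proof}
Given $f$, this bound stays above $1/2$ until $t$ exceeds $e^{2M^2/\sigma^2}$, which is $e^{800}$ for $M=2$ and $\sigma=0.1$. The next theorem shows that GP-EI needs only polynomially many samples.

\begin{theorem}\label{thm:main}
Let $\sigma>0$ and $t>T_0$. Put $j=\lceil(1+\Lambda/\sigma)t^3\rceil$ and $w=\sqrt{2(d+1)\log j}$. Then GP-EI satisfies
\begin{equation}\label{eq:main}
 \Pbb\{r_t>0\}\le p_t:=\frac{2+w^2\Gamma_t+13\big(\bar M/\sigma+\sqrt{2\log t}\big)}{t-T_0}.
\end{equation}
\end{theorem}
\begin{proof}
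Let $T_0\le s<t$, and note that $w\ge1$. On the event
\[
 A_s=\{a_s\le-\sigma,\ b_s\le\sigma/w\}\in\F_s,
\]
inequality~\eqref{eq:ei} gives $m_s\le\sigma e^{-w^2/2}=\sigma j^{-d-1}$. Since $r_t\le r_s$, Lemma~\ref{lem:grid} yields
\[
 \E[(r_t)_+\one_{A_s}]\le(\sigma+\Lambda)/j\le\sigma/t^3.
\]
By Markov's inequality, $\Pbb(\{r_t>\sigma/t^2\}\cap A_s)\le1/t$. Given $f$ and $\F_{i-1}$, the variable $y_i-f^*$ has density at most $1/\sigma$. A union bound over $i\le t$ thus gives $\Pbb\{0<r_t\le\sigma/t^2\}\le1/t$. Hence
\begin{equation}\label{eq:split}
 \Pbb\{r_t>0\}\le\frac2t+\Pbb\{b_s>\sigma/w\}+\Pbb\{a_s>-\sigma\}.
\end{equation}

We sum~\eqref{eq:split} over $T_0\le s<t$. The first terms total at most $2$. The second terms total at most $w^2\Gamma_t$, because $b_s>\sigma/w$ implies $w^2\min\{1,b_s^2/\sigma^2\}\ge1$.

For the third terms, write $\Delta_s=(y_s^+-f(\x_{s+1})-\epsilon_{s+1})_+$. Jensen's inequality, conditionally on $\F_s$ and $\epsilon_{s+1}$, gives
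\[
 \E\Delta_s\ge\E(a_s-\epsilon_{s+1})_+
 \ge\Pbb\{a_s>-\sigma\}\,\E(-\sigma-\epsilon_{s+1})_+
 \ge\frac{\sigma}{13}\,\Pbb\{a_s>-\sigma\},
\]
since $\phi(1)-\Phi(-1)>1/13$. The decrements telescope, and $\E y_1=0$, so
\[
 \sum_{s=T_0}^{t-1}\E\Delta_s\le\E[y_1-y_t^+]\le\bar M+\E\max_{i\le t}(-\epsilon_i)\le\bar M+\sigma\sqrt{2\log t}.
\]
The last step is the usual bound on the expected maximum of $t$ Gaussians. Dividing the sum of~\eqref{eq:split} by $t-T_0$ gives~\eqref{eq:main}.
\end{proof}

\subsection{Convergence rates and comparison}
We now obtain the main theorem of~\cite{wwcp}, in a form that holds for all $t$ at once and for every kernel satisfying Assumption~\ref{as:gp}.
\begin{theorem}\label{thm:rate}
Let $\sigma>0$ and $\delta\in(0,1)$. There is a deterministic $K$ such that GP-EI satisfies
\[
 \Pbb\{r_t\le K/t\ \text{ for all }t\ge1\}>1-\delta.
\]
In particular, both bounds in~\eqref{eq:rates} hold with constant $K$ for all $t\ge3$. For fixed $d$ and $T_0$, the constant $K$ is at most a polynomial in $1/\delta$, $\sigma$, $1/\sigma$, $\bar M$ and $\Lambda$.
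\end{theorem}
\begin{proof}
By Lemma~\ref{lem:var}, $p_t=\Ord(t^{-2/(d+2)}\log^2t)$, with an implied constant polynomial in $\bar M/\sigma$ and $\Lambda/\sigma$. Hence $p_T<\delta/2$ for some $T$ that is polynomial in these two ratios and $1/\delta$. Next, $r_1\le2M+|\epsilon_1|$, and the mean of this bound is at most $2\bar M+\sigma$. By Theorem~\ref{thm:main} and Markov's inequality, with probability greater than $1-\delta$,
\[
 r_T\le0\qquad\text{and}\qquad r_1\le2(2\bar M+\sigma)/\delta.
\]
Since $r_t$ is nonincreasing, $K=2(2\bar M+\sigma)T/\delta$ has the required property. For $t\ge3$, both rates in~\eqref{eq:rates} are at least $1/t$.
\end{proof}

\begin{remark}
If the size of $K$ is of no concern, Lemma~\ref{lem:noise} supplies $T$ as well. That argument uses only the boundedness of $f$. Thus~\eqref{eq:rates} also holds for Mat\'ern kernels whose sample paths are not Lipschitz.
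\end{remark}

\begin{remark}
For a given $t>T_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
 r_t\le(2M+|\epsilon_1|)\,p_t/\delta.
\end{equation}
This follows from Theorem~\ref{thm:main} if $p_t\le\delta$, and from $r_t\le r_1$ otherwise. To compare it with~\cite{wwcp}, let $\gamma_t$ be the maximum information gain, the supremum over $\x_1,\dots,\x_t\in C$ of
\[
 \tfrac12\log\det(\bm I+\sigma^{-2}\bm K_t)=\tfrac12\sum_{s=0}^{t-1}\log\big(1+\sigma_s^2(\x_{s+1})/\sigma^2\big).
\]
The identity is~\cite[Lemma~5.3]{srinivas}. Since $\min\{1,u\}\le\log_2(1+u)$ for $u\ge0$, we have $\Gamma_t\le3\gamma_t$. So~\eqref{eq:explicit} has order $\gamma_t\log(t)/(\delta t)$. The bound in~\cite{wwcp} has order $\sqrt{\gamma_t/t}$, with a prefactor that grows faster than $1/\delta$.
\end{remark}

Lemma~\ref{lem:grid} also gives a rate that survives when the noise vanishes.
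\begin{theorem}\label{thm:noiseless}
For $\sigma\ge0$ and $t>T_0$, GP-EI satisfies
\[
 \E(r_t)_+\le12(\Lambda+\sigma)(t-T_0)^{-1/d}.
\]
\end{theorem}
\begin{proof}
Put $e_s=\E(r_s)_+$ and $H=\Lambda+\sigma$. Then $e_s\le e_1\le H$, and we may assume $e_t>0$. Let $T_0\le s<t$.

If $\epsilon_{s+1}\le0$, then $y_{s+1}^+\le\min\{y_s^+,f(\x_{s+1})\}$. As $f(\x_{s+1})\ge f^*$, this implies $(r_s)_+-(r_{s+1})_+\ge I_s(\x_{s+1})$. The event $\{\epsilon_{s+1}\le0\}$ has probability at least $1/2$ and is independent of $(f,\F_s)$. Hence $e_s-e_{s+1}\ge\frac12\E m_s$.

Apply Lemma~\ref{lem:grid} to the sure event with $j=\lceil2H/e_s\rceil\le3H/e_s$. It gives $\E m_s\ge e_s/(2j^d)$. By convexity of $u\mapsto u^{-d}$,
\[
 e_{s+1}^{-d}-e_s^{-d}\ge d\,e_s^{-d-1}(e_s-e_{s+1})\ge\frac{d}{4(3H)^d}\ge(12H)^{-d}.
\]
Summing over $s$ completes the proof.
\end{proof}
For $\sigma=0$, Markov's inequality gives $r_t\le12\Lambda\delta^{-1}(t-T_0)^{-1/d}$ with probability at least $1-\delta$. This implies the rate $\Ord(t^{-\min\{\nu,1\}/d}\log^\eta t)$, $\eta\ge0$, of~\cite[Theorem~4.7]{wwcp}.

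\subsection{Error bounds at a fixed point and for RKHS objectives}
The finite-time inequality~\cite[Theorem~4.6]{wwcp} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
 y_t^+-f^*\le(C_1\sqrt\beta+C_2)\,b_s+
 \begin{cases}
  6C_1(M+\sigma\sqrt{c_t})/(t-3),&\sigma>0,\\
  4C_1M/(t-2),&\sigma=0,
 \end{cases}
\end{equation}
for some $s$ in $[t/3-1,t]$ or $[t/2-1,t]$, respectively. The constants are
\[
 C_1=\frac1{\Phi(-v)},\qquad C_2=\phi(0)C_1+\sqrt\beta,\qquad
 c_t=2\log\frac{\pi^2t^2}{2\delta},\qquad c_\alpha=1+\frac1{2\pi}.
\]
With noise, $\beta=2\log(9c_\alpha/\delta)$, $v=\sqrt{2\log(9/(2\delta))}$ and $t\ge3\log_2(3/\delta)+3$. Without noise, $\beta=2\log(3c_\alpha/\delta)$ and $v=\sqrt\beta$. In~\cite{wwcp}, $M$ denotes an upper bound on $|f|$; we continue to use the least one.

For $\sigma>0$, Theorem~\ref{thm:main} proves~\eqref{eq:source} as soon as $p_t\le\delta$. Section~\ref{se:example} shows that it can fail for smaller $t$ in the stated range. The argument in~\cite{wwcp} applies pointwise Gaussian tail bounds at the minimizer, as though it were a fixed point. For a point that is fixed, the inequality is true and has a direct proof. The condition $t\ge3T_0$ below only ensures that the steps considered are chosen by EI, as is implicit in~\cite{wwcp}.

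\begin{theorem}\label{thm:fixed}
Fix $\x\in C$ and a set $W\subseteq\{T_0,\dots,t\}$ of $n\ge1$ steps. Put $b=\max_{s\in W}b_s$ and $D=2(M+\max_{i\le t+1}|\epsilon_i|)$. For every $\lambda>0$,
\begin{equation}\label{eq:fixed}
 \Pbb\{y_t^+-f(\x)>\lambda(D/n+b)\}\le10/\lambda.
\end{equation}
Consequently, for $t\ge\max\{3T_0,4\}$, inequality~\eqref{eq:source} with $f(\x)$ in place of $f^*$ holds with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $A$ be the event in~\eqref{eq:fixed}. Since $y_t^+-f(\x)\le D$, we may assume $n\ge\lambda$. Define
\[
 Q=\frac1n\sum_{s\in W}\frac{I_s(\x)}{m_s},\qquad
 G=\{s\in W:y_{s+1}\le\mu_s(\x_{s+1})\},\qquad g=\frac{|G|}{n}.
\]
On $\{m_s=0\}$ we have $I_s(\x)=0$ almost surely, and we set $0/0=0$. Then $\E Q\le1$, because $EI_s(\x)\le m_s$. For $s\in G$ we have $a_s\le\Delta_s$, so~\eqref{eq:ei} gives $\sum_{s\in G}m_s\le D+nb$. By the Cauchy--Schwarz inequality, almost surely on $A$,
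\[
 Q\ge\frac{\lambda(D+nb)}{n^2}\sum_{s\in G}\frac1{m_s}\ge\lambda g^2.
\]
Thus $\E[g^2\one_A]\le1/\lambda$. Let $q=\frac1n\sum_{s\in W}\Pbb\{s\in G\mid\F_s\}$. Gaussian symmetry gives $q\ge1/2$, and orthogonality of martingale differences gives $\E(g-q)^2\le1/(4n)$. Integrating $1/4\le2g^2+2(g-q)^2$ over $A$ yields $\Pbb(A)\le8/\lambda+2/n\le10/\lambda$.

It remains to match the constants. For $\sigma>0$, let $W$ be the integers in $[t/3,t]$ and let $\lambda=2C_1$. Then $n\ge2t/3$ and $\lambda\le C_1\sqrt\beta$. The bound $\Phi(-v)\le\frac12e^{-v^2/2}$ gives $C_1\ge9/\delta$, so $10/\lambda\le5\delta/9$. Moreover, $D\le2(M+\sigma\sqrt{c_t})$ except with probability at most $(t+1)e^{-c_t/2}\le\delta/3$.

For $\sigma=0$, let $W$ be the integers in $[t/2,t]$ and let $\lambda=C_1\le C_1\sqrt\beta$. Then $n\ge t/2$ and $D=2M$. Since $\beta>2$, we have $C_1\ge v/\phi(v)=3c_\alpha\sqrt{2\pi\beta}/\delta>10/\delta$.
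\end{proof}

For a deterministic objective the minimizer causes no difficulty. In that setting EI is defined by $EI_s(\x)=\E_Z(y_s^+-\mu_s(\x)-\sigma_s(\x)Z)_+$, with $Z\sim\mathcal N(0,1)$. We use the standard interpolation bound: if $\sigma=0$ and $f$ has RKHS norm at most $B$, then $|f-\mu_s|\le B\sigma_s$ on $C$ (see, e.g.,~\cite{bull}). The following bound is slightly smaller than the one in~\cite[Section~4.3]{wwcp}.

\begin{theorem}\label{thm:rkhs}
Let $\sigma=0$, and let $f$ be continuous with RKHS norm at most $B$. For $t\ge2T_0$, there is $s\in[t/2,t]$ such that
\[
 r_t\le\frac1{\Phi(-B)}\Big(\frac{4M}{t}+(B+\phi(0))\,b_s\Big).
\]
\end{theorem}
\begin{proof}
The decrements total at most $2M$, so $\Delta_s\le4M/t$ for some $s\in[t/2,t]$. Let $\x^*$ be a minimizer. If $Z\le-B$, then $\mu_s(\x^*)+\sigma_s(\x^*)Z\le f^*$. Hence
\[
 \Phi(-B)\,r_t\le\Phi(-B)\,r_s\le EI_s(\x^*)\le m_s.
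\]
Now apply~\eqref{eq:ei} with $a_s\le\Delta_s+Bb_s$.
\end{proof}

\section{Illustration: the random minimizer}\label{se:example}
We show that the fixed point in Theorem~\ref{thm:fixed} cannot be replaced by the minimizer. As in the lower bound of~\cite{wuthrich}, a fixed number of samples cannot find the extreme values of a GP on a very large domain.

\begin{proposition}\label{prop:counter}
Let $C=[0,\ell]$, $k(x,x')=e^{-(x-x')^2/2}$, $T_0=1$ and $x_1=0$. Fix $\sigma\ge0$, $\delta\in(0,1)$ and $t>6C_1+3$. The probability that~\eqref{eq:source} holds for some $s$ tends to $0$ as $\ell\to\infty$.
\end{proposition}
\begin{proof}
We first bound $y_t^+$ uniformly in $\ell$. Let $v_s\le1+\sigma$ be the standard deviation of $y_{s+1}$ given $\F_s$. Put $\xi_s=(y_{s+1}-\mu_s(x_{s+1}))/v_s$, with $\xi_s=0$ if $v_s=0$. Gaussian conditioning and the Cauchy--Schwarz inequality give, for all $x$,
\[
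 |\mu_{s+1}(x)-\mu_s(x)|=|\operatorname{Cov}(f(x),\xi_s\mid\F_s)\,\xi_s|\le|\xi_s|.
\]
Since $\mu_0=0$, it follows that $|y_t^+|\le(1+\sigma)\sum_{s=0}^{t-1}|\xi_s|$. Thus $\E|y_t^+|\le(1+\sigma)t$.

We use two standard facts~\cite[Chapters~5 and~13]{blm}. The maximum of a continuous centered GP of unit variance on a compact set has variance at most $1$. Also, $N$ centered jointly Gaussian variables at mutual $L^2$ distance at least $\rho$ have expected maximum at least $c\rho\sqrt{\log N}$, for an absolute $c>0$ (Sudakov's inequality).

By symmetry, $\max_Cf$ and $-f^*$ have the same mean $h_\ell$. The second fact, applied at the integers in $C$, gives $h_\ell\to\infty$. The first then gives $M/h_\ell\to1$ and $-f^*/h_\ell\to1$ in probability, so $r_t/h_\ell\to1$. Because $b_s\le1$, the right side of~\eqref{eq:source} divided by $h_\ell$ tends in probability, uniformly in $s$, to $6C_1/(t-3)$ or $4C_1/(t-2)$. Both limits are less than $1$.
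\end{proof}

\section{Conclusions}\label{se:concl}
The noisy rates of~\cite{wwcp} follow from a grid, an averaging bound on the posterior variance, and a telescoping sum. The grid lemma also gives the noiseless rate, and it deals with the dependence of the minimizer on $f$, which Proposition~\ref{prop:counter} shows cannot be ignored. Like those of~\cite{wwcp}, our noisy results concern the best observed value. The event $r_t\le0$ does not by itself certify a nearly optimal point, and the error of a recommended point under noise is a separate question.

\begin{thebibliography}{99}
\bibitem{jones} D.~R. Jones, M.~Schonlau, and W.~J. Welch. Efficient global optimization of expensive black-box functions. \emph{J. Global Optim.}, 13:455--492, 1998.

\bibitem{bull} A.~D. Bull. Convergence rates of efficient global optimization algorithms. \emph{J. Mach. Learn. Res.}, 12:2879--2904, 2011.

\bibitem{liu} Y.~Liu. Bounded cumulative regret of GP-UCB at critical Mat\'ern smoothness. arXiv:2612.50813.

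\bibitem{bect} J.~Bect, F.~Bachoc, and D.~Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 25:2883--2919, 2019.

\bibitem{wuthrich} M.~W\"uthrich, B.~Sch\"olkopf, and A.~Krause. Regret bounds for Gaussian-process optimization in large domains. In \emph{NeurIPS}, 2021. arXiv:2104.14113.

\bibitem{wwcp} J.~Wang, H.~Wang, N.-Y. Chiang, and C.~G. Petra. On the convergence rate of noisy Bayesian optimization with expected improvement. arXiv:2501.09262, 2025.

\bibitem{wwnp} J.~Wang, H.~Wang, S.~H. Ng, and C.~G. Petra. Bayesian optimization with expected improvement: No regret and the choice of incumbent. arXiv:2508.15674, 2025.

\bibitem{takeno} S.~Takeno, Y.~Inatsu, M.~Karasuyama, and I.~Takeuchi. Regret analysis of posterior sampling-based expected improvement for Bayesian optimization. arXiv:2507.09828, 2025.

\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{ICML}, 2010. arXiv:0912.3995.

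\bibitem{wdf} Z.~Wang and N.~de Freitas. Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758, 2014.

\bibitem{nguyen} V.~Nguyen, S.~Gupta, S.~Rana, C.~Li, and S.~Venkatesh. Regret for expected improvement over the best-observed value and stopping condition. In \emph{ACML}, 2017.

\bibitem{shekhar} S.~Shekhar and T.~Javidi. Gaussian process bandits with adaptive discretization. arXiv:1712.01447, 2017.

\bibitem{lederer} A.~Lederer, J.~Umlauft, and S.~Hirche. Posterior variance analysis of Gaussian processes with application to average learning curves. arXiv:1906.01404, 2019.

\bibitem{fernique} X.~Fernique. Int\'egrabilit\'e des vecteurs gaussiens. \emph{C. R. Acad. Sci. Paris S\'er. A}, 270:1698--1699, 1970.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
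\end{thebibliography}

\end{document}
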